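# Asymptotic Solution of the Fastest Distributed Consensus Problem for Sparse Random & Scale-Free Networks with Minimum Degree at Least Three

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The best convergence rate that symmetric weights can give the average consensus algorithm is known in closed form for structured networks such as stars and $K$-cored stars. This paper treats large random networks with prescribed degrees (the configuration model), assuming that the degrees are at least three and uniformly integrable. The rate is governed by an explicit function $T$ of the degrees, which measures the number of leaves per core in the most heavily loaded $K$-cored star inside the network. If $T$ is bounded, the optimal consensus time is bounded in probability. If $T\to\infty$, the optimal spectral gap is $(1+o(1))/(2T)$ in probability. For scale-free networks on $n$ nodes with minimum degree $d\ge3$ and exponent $\tau>2$, this gives a phase transition at $\tau=2+1/(d-1)$. At and above the threshold the optimal consensus time is bounded in probability, although Metropolis and constant weights need a power of $n$. Below it the optimal time is asymptotic to an explicit multiple of $n^{1-d(\tau-2)/(\tau-1)}$. We also solve the problem with a budget of extra nodes, provided the corresponding load still diverges. Adding parallel copies of hubs greedily is then asymptotically optimal, even against new nodes with arbitrary links.**

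## I. INTRODUCTION

Average consensus lets the nodes of a network compute the mean of their values by talking only to their neighbors. It is a basic step in decentralized estimation, optimization and learning. Its speed depends on the weights placed on the links, and choosing the best symmetric weights is the fastest distributed consensus problem [2].

Jafarizadeh and Jamalipour [1] gave closed-form solutions for stars whose branches have different lengths. They identified the center as the bottleneck and relieved it by using $K$ parallel centers. Large networks usually lack the symmetry on which such solutions rest, but many of them have hubs. The same questions therefore arise: how fast can consensus be made, where is the bottleneck, and how should parallel nodes be used?

This paper answers these questions asymptotically for sparse random networks with any uniformly integrable degree sequence of minimum degree at least three. In such a network, the only obstruction to bounded consensus time is a $K$-cored star. It is formed by the $K$ largest hubs and the nodes that happen to be attached to nothing else. When the load of this star diverges, it determines the optimal rate, including the leading constant. For scale-free networks we obtain the exact exponent at which symmetric weights stop being able to compensate for the hubs.

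The lower bound on the consensus time uses two test vectors. The upper bound uses semidefinite programming duality. We split every dual solution into a part controlled by the stars and a part controlled by an expansion property that survives the deletion of nodes.

Section II reviews earlier work and Section III recalls the algorithm. The results are stated in Section IV and proved in Section V. Section VI compares optimal weights with common weighting methods, and Section VII concludes.

## II. RELATED WORK

Xiao and Boyd [2] formulated the problem as a semidefinite program. Its version with nonnegative entries is the fastest mixing Markov chain problem [3]. Closed-form solutions have been obtained from symmetry [4], in particular for stars and $K$-cored stars [1, 5].

For general graphs, Roch [6] bounded the optimal Markov chain gap from above by a multiple of the vertex expansion $\Psi$. Olesker-Taylor and Zanetti [7] proved a converse. It was sharpened in [8, 9] to a lower bound of order $\Psi^2/\log d_{\max}$, where $d_{\max}$ is the largest degree. Because of the square and the logarithm, these bounds do not yield the exponent or the boundedness proved here, even when $\Psi$ is known.

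The same optimization arises in oscillator synchronization as the minimization of the Laplacian eigenratio. Nishikawa et al. [10] found that hubs make the unweighted eigenratio large. Motter, Zhou and Kurths [11] compensated for this by dividing each row of the Laplacian by the degree. This gives the simple random walk, which has bounded relaxation time on sparse random networks of minimum degree three [13]. Mixing on general degree sequences is studied in [14].

Those weights are not symmetric and do not preserve the average. The average can be recovered by running two iterations in parallel [15], a scheme outside the problem considered here. Korniss [12] studied a one-parameter family of symmetric weights on scale-free networks, for a noise criterion, by approximation and simulation. We know of no earlier determination of the optimum over all symmetric weights on these networks.

Several of our tools are borrowed. The test vectors and the geometric form of the dual adapt those of [6]. Integration over level sets is standard in vertex isoperimetry [16]. The rule for placing parallel nodes is Adams' apportionment method [17]. The main new steps are Lemmas 4 and 5 and the decomposition in Proposition 1.

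## III. DISTRIBUTED AVERAGE CONSENSUS ALGORITHM

On an undirected network $\mathcal G$ the states evolve as

$$x(t+1)=Wx(t).\tag{1}$$

Here $W=W^T$, $W\mathbf 1=\mathbf 1$, and $W_{uv}=0$ for distinct non-adjacent nodes $u,v$. Weights may be negative. Loops and repeated edges do not change the set of allowed matrices.

The *Second Largest Eigenvalue Modulus* (SLEM) of $W$ is its norm on $\mathbf 1^\perp$. Let $\rho(\mathcal G)$ be the least SLEM of an allowed matrix.

The matrix $L=I-W$ has the form $\sum_{uv}w_{uv}(e_u-e_v)(e_u-e_v)^T$, summed over the links. Write $\lambda_-(L)$ and $\lambda_+(L)$ for its smallest and largest eigenvalues on $\mathbf 1^\perp$. Rescaling $L$ by $2/(\lambda_-+\lambda_+)$ shows that

$$\kappa(\mathcal G):=\frac{1+\rho(\mathcal G)}{1-\rho(\mathcal G)}=\min_{L:\ \lambda_-(L)>0}\frac{\lambda_+(L)}{\lambda_-(L)},\tag{2}$$

with $\kappa=\infty$ for a disconnected network. We call $\kappa$ the *optimal consensus time*. The optimal spectral gap is $1-\rho=2/(\kappa+1)$.

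## IV. MAIN RESULTS

Limits are taken as $n\to\infty$. "With high probability" (w.h.p.) means with probability tending to one, and $o_P(1)$ denotes a quantity tending to zero in probability.

### A. Random Topology with Prescribed Degrees

For each $n$, fix degrees $d_1\ge\dots\ge d_n$ with even sum $D$. Give node $v$ exactly $d_v$ half-edges and pair all half-edges uniformly at random. The resulting multigraph $G$ is the *configuration model*.

Let $[K]=\{1,\dots,K\}$, and let $p_K=(d_1+\dots+d_K)/D$ be the share of half-edges held by the $K$ largest hubs. Throughout the paper we assume

$$d_n\ge3,\qquad D\le\bar d\,n,\qquad p_K\le\omega(K/n)\quad\text{for all }K.\tag{3}$$

Here $\bar d$ is a fixed integer, and $\omega$ is a fixed nondecreasing function with $\omega(s)\to0$ as $s\to0$. The last two conditions say that the degrees are uniformly integrable. They hold, for example, if some moment of order greater than one is bounded.

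A node outside a set $H$ is a *captive* of $H$ if all its half-edges are paired into $H$. Write $\mathrm{Cap}(H)$ for the set of captives. The captives are the leaves of a star with the nodes of $H$ as cores, each leaf being linked to some of the cores. Define

$$F(p)=\sum_{v=1}^n p^{d_v},\qquad T_k=\max_{1\le K\le n}\frac{F(p_K)}{K+k}\quad(k=0,1,2,\dots).\tag{4}$$

Thus $F(p_K)$ approximates the number of captives of $[K]$, and $T_0$ is the largest number of captives per core.

**Theorem 1.** *Assume (3).*

*(a) If $T_0\to\infty$, then*

$$\kappa(G)=(4+o_P(1))\,T_0,\qquad\text{equivalently}\qquad 1-\rho(G)=\frac{1+o_P(1)}{2T_0}.$$

*Moreover, let $K$ attain the maximum defining $T_0$. In every optimal weight matrix, the links from $[K]$ to its captives have total weight $(1+o_P(1))K$. So do the links from $[K]$ to all the other nodes outside $[K]$.*

*(b) If $T_0$ is bounded, then $\kappa(G)$ is bounded in probability, that is, $\lim_{t\to\infty}\limsup_n\Pr(\kappa(G)>t)=0$. If in addition $F(p_K)\to0$ for each fixed $K$, then $\kappa(G)\le C$ w.h.p. for some constant $C$.*

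**Remark 1.** An isolated $K$-cored star with $N>K$ leaves and equal weights has eigenratio $1+N/K$. Theorem 1 shows that the same load costs four times as much inside a large network. The cores must spend half of their weight on reaching the rest of the network, and the two halves act in series.

**Remark 2.** In case (a) the fastest mixing Markov chain has spectral gap $(1+o_P(1))/(4T_0)$, as proved in Section V. Allowing negative entries therefore gains a factor of two asymptotically.

**Remark 3.** If $\sum_v d_v^2=O(n)$, the Cauchy–Schwarz inequality gives $p_K=O(\sqrt{K/n})$, so $F(p_K)=O(K\sqrt{K/n})$. In this case $G$ is simple with probability bounded away from zero [18]. Hence a uniformly random *simple* graph with such degrees, all at least three, has $\kappa\le C$ w.h.p.

### B. Random Topology with Parallel Nodes

Following [1], we relieve a node $v$ by replacing it with $\mu_v$ pairwise non-adjacent copies. Copies of distinct adjacent nodes are all linked to each other.

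Given a budget of $k$ extra nodes, start from $\mu_v=1$ for all $v$ and repeat the following step $k$ times: *add one copy of a node with the largest ratio $d_v/\mu_v$*, breaking ties by index. Call the resulting network $G_k$. The rule depends only on the degrees.

**Theorem 2.** *Assume (3), and let $k=k(n)\ge0$ satisfy $T_k\to\infty$. Then*

$$\kappa(G_k)=(4+o_P(1))\,T_k.$$

*For each $\varepsilon>0$, w.h.p. every network $G'$ obtained from $G$ by adding $k$ nodes, and any links incident with them, satisfies $\kappa(G')\ge(4-\varepsilon)T_k$.*

**Remark 4.** In this regime, $k$ servers linked to every node of the network are asymptotically no better than $k$ parallel copies of hubs.

### C. Scale-Free Topology

Fix an integer $d\ge3$ and a real number $\tau>2$, and take

$$d_i=\lfloor d\,(n/i)^{\gamma}\rfloor,\qquad \gamma=\frac1{\tau-1},\tag{5}$$

adding one to $d_1$ if the sum is odd. For $j\ge d$, the fraction of nodes of degree at least $j$ tends to $(d/j)^{\tau-1}$. The limiting fraction of nodes of degree $d$ and the limiting mean degree are

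$$\nu=1-\Big(\frac d{d+1}\Big)^{\tau-1},\qquad d_*=d+\sum_{j>d}\Big(\frac dj\Big)^{\tau-1}.$$

Put

$$\tau_c=2+\frac1{d-1},\qquad \alpha=1-\frac{d(\tau-2)}{\tau-1},\qquad Z_K=\sum_{i=1}^K i^{-\gamma}.\tag{6}$$

Note that $\alpha$ has the same sign as $\tau_c-\tau$.

**Theorem 3.** *Let the degrees be given by (5).*

*(a) If $\tau>\tau_c$, then $\kappa(G)\le C$ w.h.p. for a constant $C=C(d,\tau)$. If $\tau=\tau_c$, then $\kappa(G)$ is bounded in probability.*

*(b) If $2<\tau<\tau_c$ and $k=o(n)$, with $k=0$ allowed, then*

$$\kappa(G_k)=(4+o_P(1))\,\nu\Big(\frac d{d_*}\Big)^{d}\,n^{\alpha}\,\max_{K\ge1}\frac{Z_K^{\,d}}{K+k}.\tag{7}$$

*This is of order $(n/(k+1))^\alpha$. If also $k\to\infty$, the maximum in (7) is asymptotic to $(1-\gamma)^{-d}\alpha^\alpha(1-\alpha)^{1-\alpha}k^{-\alpha}$.*

**Remark 5.** The threshold is $5/2$ for $d=3$, $7/3$ for $d=4$ and $9/4$ for $d=5$. It always lies below the value $\tau=3$ at which the variance of the degrees diverges.

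## V. PROOF OF MAIN RESULTS

For a set $A$ of nodes of $G$, put $\mathrm{vol}(A)=\sum_{v\in A}d_v$, $q(A)=\mathrm{vol}(A)/D$ and $\mu(A)=\sum_{v\in A}\mu_v$. Write $q_v=d_v/D$ and $V=[n]$. For disjoint sets $A,B$, let $e(A,B)$ count the edges between them with multiplicity. A node with a loop is its own neighbor.

We write $T=T_k$ and assume that either $k=0$, or $T\to\infty$ and $n$ is large. Since $F\le n$ on $[0,1]$, we have $k\le n/T$, and so $k=o(n)$ in both cases. Constants may depend on $\bar d$ and $\omega$.

*The Load Function and the Greedy Rule*

**Lemma 1.** *For $0<p\le p'\le1$,*

$$(p'/p)^3\le F(p')/F(p)\le(p'/p)^{\bar d}.\tag{8}$$

*In particular, $np^{\bar d}\le F(p)\le np^3$.*

*Proof.* The logarithmic derivative $pF'(p)/F(p)$ is the mean of the degrees with weights $p^{d_v}$. It is at least $3$. The weights do not increase with the degree, so it is at most $D/n\le\bar d$. Integration gives (8). For the last claim take $p'=1$. ∎

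**Lemma 2.** *Every set $H\subseteq V$ satisfies*

$$F(q(H))\le T\mu(H).\tag{9}$$

*Also $\mu_v\le d_v$ for all $v$, and $\mu_v>1$ only if $d_v\ge8\bar d$.*

*Proof.* For $k=0$ this follows from $q(H)\le p_{|H|}$. Let $k>0$ and $\Delta=\max_v d_v/\mu_v$. The maximal ratio never increases while the greedy rule runs. So if $\mu_v\ge2$, then $d_v/(\mu_v-1)\ge\Delta$, and hence $d_v\ge\Delta\mu_v/2$.

Let $H\neq\emptyset$ maximize $F(q(H))/\mu(H)$. Suppose that some $v\notin H$ has $\mu_v\ge2$. Since $\mathrm{vol}(H)\le\Delta\mu(H)$, we get $q_v/q(H)\ge\mu_v/(2\mu(H))$. By (8), adding $v$ to $H$ multiplies the numerator by at least $1+3\mu_v/(2\mu(H))$. It multiplies the denominator by only $1+\mu_v/\mu(H)$, a contradiction. Hence $\mu(H)=|H|+k$, and (9) follows from (4).

If $K$ attains the maximum in (4), then

$$T(K+k)=F(p_K)\le np_K\le\frac nD\,\Delta\,\mu([K])\le\frac{\Delta(K+k)}3.$$

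Thus $\Delta\ge3T\ge8\bar d$ for large $n$. The remaining claims follow from $d_v\ge\Delta\mu_v/2$ for $\mu_v\ge2$. ∎

*Lower Bound from the Embedded $K$-Cored Star*

**Lemma 3.** *Suppose $K=o(n)$ and $F(p_K)\to\infty$. Then $[K]$ has $(1+o_P(1))F(p_K)$ captives of degree at most $\bar d$.*

*Proof.* Let $p=p_K$. Then $p\to0$ by (3), and $pD\ge F(p)\to\infty$. In $F(p)$, the terms with $v\le K$ sum to at most $(K/n)F(p)$. The terms with $d_v>\bar d$ sum to at most $np^{\bar d+1}\le pF(p)$. Both sums are negligible.

Any $j\le2\bar d$ given half-edges outside $[K]$ are all paired into $[K]$ with probability

$$\prod_{i=0}^{j-1}\frac{pD-i}{D-1-2i}=(1+o(1))\,p^j.$$

So the number $X$ of captives in question has $\mathbb EX=(1+o(1))F(p)$ and $\mathbb EX(X-1)\le(1+o(1))F(p)^2$. Apply Chebyshev's inequality. ∎

Now suppose $T\to\infty$, and let $K$ attain the maximum in (4). Then $K+k\le n/T$, and Lemma 3 applies. It gives a set $S$ of $(1+o_P(1))T(K+k)$ captives of $[K]$. Note that $T(K+k)\le np_K^3=o(n)$.

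Let $G'$ be any network as in Theorem 2, and let $H$ consist of $[K]$ and the $k$ new nodes. Put

$$x=\mathbf 1_H+2\cdot\mathbf 1_S,\qquad y=\mathbf 1_H.$$

All neighbors of $S$ lie in $H$. Therefore $|x_u-x_v|=|y_u-y_v|$ on every link, and $x^TLx=y^TLy$ whatever the signs of the weights. If $\lambda_-(L)>0$ and $\bar x$ is the mean of $x$, we obtain

$$\lambda_-(L)\,\|x-\bar x\mathbf 1\|^2\le x^TLx=y^TLy\le\lambda_+(L)\,|H|.\tag{10}$$

Here

$$\|x-\bar x\mathbf 1\|^2=4|S|+|H|-\frac{(2|S|+|H|)^2}{n+k}=(4+o_P(1))\,T|H|.$$

Hence $\kappa(G')\ge(4-o_P(1))T$ simultaneously for all $G'$, including $G_k$.

*A Uniform Bound on the Number of Captives*

We next show that no set of cores is much more heavily loaded than (9) predicts. A plain union bound over $H$ would require $T$ to be at least of order $\log n$. We avoid this loss by using the fact that every core of a minimal overloaded set has many captive neighbors.

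**Lemma 4.** *For $0<\varepsilon\le1/3$ there is a constant $t_0$ with the following property. If $M\ge\max(T,t_0)$, then with probability at least $1-2e^{-\varepsilon^2M/2}$,*

$$|\mathrm{Cap}(H)|\le(1+5\varepsilon)M\mu(H)\quad\text{for all }H\subseteq V.\tag{11}$$

*If moreover $k=0$, $M$ is fixed, and $F(p_K)\to0$ for each fixed $K$, then (11) holds w.h.p.*

*Proof.* We choose an integer $\ell\ge8$ that is large in terms of $\varepsilon$, and then $t_0\ge2\ell/\varepsilon$ large in terms of both.

*Step 1: a violation produces many witnesses.* For a set $H$ with $\mu(H)=h$, let $j=\lceil\varepsilon Mh\rceil$. For $h\ge 1$ we have $2\ell h\le j\le2\varepsilon Mh$. A *witness* for $H$ is a set $A$ of $j$ captives of $H$ that sends at least $\ell$ edges to each node of $H$.

Let $H$ be an inclusion-minimal set violating (11). Then $1\le h\le n/M$. A captive of $H$ that is not adjacent to $i\in H$ is a captive of $H\setminus\{i\}$. By minimality, each $i\in H$ therefore has more than $M\ge\ell$ captive neighbors.

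Choose $\ell$ of them for each $i$, and enlarge their union to a set $A_0$ of exactly $\ell h$ captives. Every set of $j$ captives containing $A_0$ is a witness. Put $B=(1+3\varepsilon)Mh$, so that $|\mathrm{Cap}(H)|-j\ge B$. The number of witnesses is then at least

$$\frac{B^{\,j-\ell h}}{(j-\ell h)!}\ge\frac{B^j}{j!}\Big(\frac{j-\ell h}{B}\Big)^{\ell h}\ge\frac{B^j}{j!}\Big(\frac\varepsilon4\Big)^{\ell h}.\tag{12}$$

*Step 2: weighting the possible cores.* Fix $h$ with $1\le h\le n/M$ and define

$$\pi_h=\max_{H'\ne\emptyset}\ q(H')\min\Big\{1,\sqrt{h/\mu(H')}\Big\}.$$

By (8) and (9),

$$F(\pi_h)\le\max_{H'\neq\emptyset}F(q(H'))\min\big\{1,(h/\mu(H'))^{3/2}\big\}\le Th.\tag{13}$$

Distinguishing whether or not $\mu(H')\le n/\sqrt M$ gives $\pi_h\le\max\{\omega(M^{-1/2}),M^{-1/4}\}$. So $\pi_h$ is as small as we wish when $t_0$ is large.

List the nodes in nonincreasing order of $q_i/\mu_i$. Let $s_i$ be the $\mu$-measure of the initial segment ending at $i$. The $s_i$ are distinct positive integers. If $s_i\ge h$, this segment has $q$-measure at most $\pi_h\sqrt{s_i/h}$, so

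$$q_i/\mu_i\le(\pi_h/h)(s_i/h)^{-1/2}.$$

Put $z_i=\max\{1,s_i/h\}^{2/\ell}$. For $u\ge1$ we have $u^{-1/2}(u^{2/\ell}-1)\le(2/\ell)u^{-1/4}\ln u\le3/\ell$. Thus every $H$ with $\mu(H)=h$ satisfies

$$\sum_{i\in H}q_iz_i\le q(H)+\frac3\ell\,\pi_h\le\Big(1+\frac3\ell\Big)\pi_h.\tag{14}$$

Summing over all subsets, we also have

$$\sum_{H\subseteq V}\prod_{i\in H}z_i^{-\ell}\le\exp\Big(\sum_{s\ge1}\min\{1,h/s\}^2\Big)\le e^{2h}.\tag{15}$$

*Step 3: the expected number of witnesses.* Fix $H$ with $\mu(H)=h$, and a set $A$ of $j$ nodes outside $H$ with volume $m$. The set $A$ can be a witness only if $m\le\mathrm{vol}(H)\le\pi_hD$.

Reveal the partners of its half-edges one at a time. They belong to prescribed nodes $i_1,\dots,i_m\in H$ with probability at most $(1-2\pi_h)^{-m}q_{i_1}\cdots q_{i_m}$. For a witness, $z_{i_1}\cdots z_{i_m}\ge\prod_{i\in H}z_i^\ell$. By (14),

$$\Pr(A\text{ is a witness for }H)\le(\sigma\pi_h)^m\prod_{i\in H}z_i^{-\ell},\qquad\sigma=\frac{1+3/\ell}{1-2\pi_h}.$$

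Choose $\ell$ and $t_0$ so that $\sigma^{\bar d}\le1+\varepsilon$ and $\sigma\pi_h\le1$. By (8), the sum of $(\sigma\pi_h)^{\mathrm{vol}(A)}$ over all sets $A$ of size $j$ is at most

$$\frac{F(\sigma\pi_h)^j}{j!}\le\frac{((1+\varepsilon)F(\pi_h))^j}{j!}.$$

Combine this with (12), (15) and Markov's inequality. A minimal violating set with $\mu(H)=h$ exists with probability at most

$$e^{2h}\Big(\frac4\varepsilon\Big)^{\ell h}\Big(\frac{1+\varepsilon}{1+3\varepsilon}\cdot\frac{F(\pi_h)}{Mh}\Big)^{j}\le\frac{F(\pi_h)}{Mh}\,e^{-\varepsilon^2Mh/2}.\tag{16}$$

The last inequality holds for large $t_0$, because $(1+\varepsilon)/(1+3\varepsilon)\le1-\varepsilon$ and $F(\pi_h)\le Mh$. Summing over $h\ge1$ proves the first claim.

For the second claim, (13) gives $F(\pi_h)\le\max\{F(p_K),\,Mh\sqrt{h/K}\}$ for each $K\ge h$. Hence $F(\pi_h)\to0$ for each fixed $h$. The sum of (16) tends to zero by dominated convergence. ∎

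*Expansion Away from the Stars*

Call a set $A$ *cohesive* if each of its nodes has a neighbor in $A$ or has degree at least $8\bar d$. The next lemma shows that cutting off a cohesive set requires many more cores than cutting off the same number of captives. Put $c=1/(128\bar d)$.

**Lemma 5.** *For $0<\varepsilon\le1$ there is a constant $\eta>0$ with the following property. Let $M'=\max(1,\varepsilon T)$. W.h.p., all disjoint sets $A,H$ with $A$ cohesive and $q(A)\le\eta$ satisfy*

$$c\,\mathrm{vol}(A)\le e\big(A,V\setminus(A\cup H)\big)+M'\mu(H).\tag{17}$$

*Proof.* We bound the probability of a violation with $\mathrm{vol}(A)=m\ge1$. Put $s=m/n\le\bar d\eta$, and take $\eta\le1/(4\bar d)$. Define $\pi\in(0,1)$ by $F(\pi)=m$. Lemma 1 gives

$$s^{1/3}\le\pi\le s^{1/\bar d}.$$

We use two counting bounds.

- The number of sets of volume $m$ is at most $\pi^{-m}\prod_v(1+\pi^{d_v})\le(e/\pi)^m$.
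- For $0<\theta\le1$, the number of sets with at most $\theta m$ nodes is at most $(en/(\theta m))^{\theta m}\le e^ms^{-\theta m}$.

In a violation, $M'\mu(H)<cm$. So $|H|\le cm$, which leaves at most $e^ms^{-cm}$ choices of $H$. By (9), $F(q(H))\le m/\varepsilon$, and then (8) gives $q(H)\le\pi/\varepsilon$.

Fix $A$ and $H$. Label each half-edge of $A$ according to whether it is to be paired inside $A$, into $H$, or elsewhere. There are $3^m$ labelings. Suppose that $a$ half-edges have the first label and $f$ have the third. In a violation, $f\le cm$.

The half-edges with the first label can be paired in at most $m^{a/2}$ ways. Each one with the second label has at most $\mathrm{vol}(H)$ possible partners. Any $i\le m$ prescribed disjoint pairs occur with probability at most $(D-2m)^{-i}\le(2/D)^i$. The labeling is therefore realized with probability at most

$$(2m/D)^{a/2}\,(2q(H))^{m-a-f}\le(2/\varepsilon)^m\,\pi^m\,s^{a/6-cm/3}.\tag{18}$$

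If $A$ is cohesive, then $|A|\le a+m/(8\bar d)$. There are two cases.

- If $a\ge m/(8\bar d)$, we count the sets $A$ by the first bound.
- Otherwise $|A|\le m/(4\bar d)$. We count the sets $A$ by the second bound and use $\pi^m\le s^{m/\bar d}$.

In either case, the number of sets $A$ times (18) is at most $(2e/\varepsilon)^m s^{m/(48\bar d)-cm/3}$. Including the labelings and the choices of $H$, the probability of a violation of volume $m$ is at most

$$2\big(6e^2\varepsilon^{-1}s^{1/(96\bar d)}\big)^m.$$

Choose $\eta$ so that the expression in parentheses is at most $1/2$ whenever $s\le\bar d\eta$. For each fixed $m$ it tends to zero. The sum over $m$ tends to zero by dominated convergence. ∎

We also need the spectral gap of the simple random walk. This fact is known [13], and Appendix B gives a short proof.

**Lemma 6.** *There is a constant $\lambda>0$ such that w.h.p. all families of Euclidean vectors $(\xi_v)$ satisfy*

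$$\lambda\sum_{u,v}q_uq_v\|\xi_u-\xi_v\|^2\le\frac2D\sum_{\text{edges }uv}\|\xi_u-\xi_v\|^2.\tag{19}$$

*Upper Bound via Semidefinite Programming*

We use duality in the following form, proved in Appendix A.

**Lemma 7.** *Let $\mathcal G$ be a network with at least two nodes, and let $\Lambda>0$. Suppose that all Euclidean vectors $x_v$ and numbers $r_v\ge0$ with*

$$\|x_u-x_v\|\le r_u+r_v\quad\text{on every link}\tag{20}$$

*satisfy $\sum_v\|x_v-\bar x\|^2\le\Lambda\sum_v r_v^2$, where $\bar x$ is the mean of the $x_v$. Then for each $\Lambda'>\Lambda$ there are nonnegative link weights with $\lambda_->0$ and $\lambda_+/\lambda_-\le\Lambda'$. In particular, $\kappa(\mathcal G)\le\Lambda$.*

**Proposition 1.** *Fix $0<\varepsilon\le1/3$, and suppose that (11), (17) and (19) hold. For large $n$, the network $G_k$ satisfies the hypothesis of Lemma 7 with*

$$\sqrt\Lambda=2\sqrt{(1+5\varepsilon)M}+C_1\sqrt{M'}+C_2.$$

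*The constant $C_1$ depends only on $\bar d$. The constant $C_2$ depends only on $\varepsilon$, $\bar d$ and $\omega$.*

*Proof.* Let $x$ and $r$ satisfy (20) on $G_k$, and write $\hat v$ for an arbitrary copy of $v$. By homogeneity it suffices to assume $\sum_{\hat v}r_{\hat v}^2\le n$ and to prove $\sum_{\hat v}\|x_{\hat v}-\bar x\|^2\le\Lambda n$, both sums running over all nodes of $G_k$.

Identify each $v\in V$ with a copy that has the smallest value of $r$. For a function $f$ on $V$, put $\|f\|_\mu^2=\sum_v\mu_vf_v^2$. Then $\|r\|_\mu^2\le n$. Let $H_t=\{v:r_v>t\}$ and $P=\{v:\mu_v>1\}$. Since $|P|\le k=o(n)$, we have $q(P)\le\eta/2$ for large $n$.

*Step 1: most nodes lie near one point.* Choose constants $R_0$ and then $R$ so that

$$2\omega(R_0^{-2})+4R_0^2/R^2\le\lambda\eta/4.$$

The Gaussian kernel is positive semidefinite [20]. So there are vectors $\xi_v$ with

$$\|\xi_u-\xi_v\|^2=1-\exp(-\|x_u-x_v\|^2/R^2).$$

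We have $|H_{R_0}|\le n/R_0^2$, so at most $\omega(R_0^{-2})D$ edges touch $H_{R_0}$. On every other edge, $\|\xi_u-\xi_v\|^2\le4R_0^2/R^2$. By (19), $\sum_{u,v}q_uq_v\|\xi_u-\xi_v\|^2\le\eta/4$.

Hence some node $o$ has $\sum_vq_v\|\xi_o-\xi_v\|^2\le\eta/4$. As $1-e^{-1}>1/2$, the nodes with $\|x_v-x_o\|>R$ have $q$-measure at most $\eta/2$. Define

$$\phi_v=\max_{\hat v\text{ copy of }v}\ \max\big\{0,\ \|x_{\hat v}-x_o\|-R-r_{\hat v}\big\}.$$

The support of $\phi$ consists of such distant nodes and nodes of $P$, so it has $q$-measure at most $\eta$. The mean minimizes the sum of squared distances, and therefore

$$\Big(\sum_{\hat v}\|x_{\hat v}-\bar x\|^2\Big)^{1/2}\le R\sqrt{n+k}+\sqrt n+\|\phi\|_\mu.\tag{21}$$

*Step 2: splitting $\phi$.* If $u\ne v$ are adjacent, then $u$ is linked to every copy of $v$. By (20),

$$\phi_v\le\phi_u+2r_u.\tag{22}$$

This also holds when $u=v$. With $u$ ranging over the neighbors of $v$, put

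$$b_v=\min_u r_u,\qquad g_v=\min\Big\{\phi_v,\ \max_u\phi_u\Big\}.$$

Applying (22) to a neighbor that attains $b_v$ gives

$$\phi_v\le2b_v+g_v.\tag{23}$$

*Step 3: the part $b$.* If $b_v>t$, then $v\in H_t\cup\mathrm{Cap}(H_t)$. The set $\mathrm{Cap}(H_t)\cap P$ is cohesive by Lemma 2. It has $q$-measure at most $\eta$, and all its edges go to $H_t$. By (17), its volume is at most $(M'/c)\mu(H_t)$. Using $\mu_v\le d_v$ on this set, and (11) for the other captives, we get

$$\mu(\{b>t\})\le\big(1+(1+5\varepsilon)M+M'/c\big)\,\mu(H_t).$$

Integration against $2t\,dt$ gives

$$\|b\|_\mu^2\le\big(1+(1+5\varepsilon)M+M'/c\big)\,n.\tag{24}$$

*Step 4: the part $g$.* For $t>0$ let $A_t=\{g>t\}$. It consists of the endpoints of those edges on which $\phi$ exceeds $t$ at both ends. So $A_t$ is cohesive and $q(A_t)\le\eta$.

Define $\beta\in(0,1/2)$ by $(1-2\beta)^{-2}=1+c/2$. Apply (17) with $A=A_t$ and $H=H_{\beta t}\setminus A_t$.

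Consider an edge from $v\in A_t$ to $u\notin A_t\cup H$. Then $r_u\le\beta t$, so (22) gives $\phi_u>(1-2\beta)t$. Since $\phi_v>t$, it follows that $u\in A_{(1-2\beta)t}\setminus A_t$. The number of such edges is thus at most $\mathrm{vol}(A_{(1-2\beta)t})-\mathrm{vol}(A_t)$, and

$$(1+c)\,\mathrm{vol}(A_t)\le\mathrm{vol}(A_{(1-2\beta)t})+M'\mu(H_{\beta t}).$$

Let $J=\sum_vd_vg_v^2$. Integration against $2t\,dt$ gives $(1+c)J\le(1+c/2)J+M'n/\beta^2$. Since $\mu_v\le d_v$,

$$\|g\|_\mu^2\le J\le\frac{2M'n}{c\beta^2}.\tag{25}$$

Combining (21), (23), (24) and (25) proves the proposition, with $C_1=2/\sqrt c+\sqrt{2/c}\,/\beta$ and $C_2=\sqrt2R+3$. ∎

*Determination of the Optimal Rate*

*Proof of Theorem 2.* The lower bound follows from (10). For the upper bound, take $M=T$. By Lemmas 4–7 and Proposition 1, w.h.p.

$$\sqrt{\kappa(G_k)/T}\le2\sqrt{1+5\varepsilon}+C_1\sqrt\varepsilon+o(1).$$

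The constant $C_1$ does not depend on $\varepsilon$, so we may let $\varepsilon\to0$. ∎

*Proof of Theorem 1.* For (b), take $k=0$, $\varepsilon=1/3$, and any constant $M\ge\max(t_0,\sup_nT_0)$. The same lemmas give $\kappa(G)=O(M)$ with probability at least $1-2e^{-M/18}-o(1)$. This is boundedness in probability. Under the additional hypothesis, the last part of Lemma 4 makes the probability tend to one.

The rate in (a) is the case $k=0$ of Theorem 2. For the statement about weights, use (10) with $H=[K]$ and $S=\mathrm{Cap}([K])$. By Lemmas 3 and 4, $|S|=(1+o_P(1))TK$.

Let $W=I-L$ be optimal. Then $\lambda_-(L)\ge1-\rho$ and $\lambda_+(L)\le2$. Both $(1-\rho)\|x-\bar x\mathbf 1\|^2$ and $x^TLx=y^TLy$ are therefore $(2+o_P(1))K$. The last quantity is the total weight of the links leaving $H$.

The matrix $Q=L-(1-\rho)(I-\mathbf{11}^T/n)$ is positive semidefinite, and $x^TQx=o_P(1)K$. Let $\theta$ be the total weight between $S$ and $H$. Then $\theta=\mathbf 1_S^TL\mathbf 1_S=\mathbf 1_S^TLx$. The Cauchy–Schwarz inequality for $Q$ gives

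$$\big|\theta-(1+o_P(1))K\big|^2=|\mathbf 1_S^TQx|^2\le\theta\cdot o_P(1)K.$$

Hence $\theta=(1+o_P(1))K$. The other links leaving $H$ carry the remaining $(1+o_P(1))K$. ∎

*Proof of Remark 2.* If $W$ has nonnegative entries, then $y^TLy\le|H|$. So (10) bounds the gap by $(1+o_P(1))/(4T)$. Conversely, let $L$ have the nonnegative link weights supplied by Lemma 7. Then $I-L/\lambda_+(L)$ has nonnegative entries and gap $\lambda_-/\lambda_+$, which can be made $(1-o_P(1))/(4T)$. ∎

*Proof of Theorem 3.* From (5) we have $D/n\to d_*$ and $Dp_K=dn^\gamma Z_K+O(K)$. Also $K^{1-\gamma}\le Z_K\le K^{1-\gamma}/(1-\gamma)$. Hence $p_K=O((K/n)^{1-\gamma})$, and (3) holds. Since $d(1-\gamma)=1-\alpha$,

$$F(p_K)\le np_K^d=O(n^\alpha K^{1-\alpha}).\tag{26}$$

If $\alpha\le0$, then $T_0$ is bounded. If $\alpha<0$, then also $F(p_K)\to0$ for each fixed $K$. So part (a) follows from Theorem 1(b).

Let $\alpha>0$. As $p\to0$ we have $F(p)=(\nu+o(1))np^d$. For $K=o(n)$ this gives

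$$F(p_K)=(1+o(1))\,\nu(d/d_*)^d\,n^\alpha Z_K^d.$$

The choice $K=k+1$ shows that $T_k$ is at least a constant times $(n/(k+1))^\alpha$, which tends to infinity. By (26), $T_k$ has exactly this order, and the maximum in (4) is attained at some $K=O(k+1)=o(n)$. The same restriction on $K$ holds for the maximum in (7). Theorem 2 now gives (7).

Finally, $Z_K\sim K^{1-\gamma}/(1-\gamma)$ as $K\to\infty$. The function $K^{1-\alpha}/(K+k)$ attains its maximum $\alpha^\alpha(1-\alpha)^{1-\alpha}k^{-\alpha}$ at $K=(1-\alpha)k/\alpha$. This proves the last claim. ∎

## VI. COMPARISON WITH COMMON WEIGHTING METHODS

In [1], optimal weights were compared numerically with maximum degree, best constant and Metropolis–Hastings weights on a star. On scale-free networks we can prove that the difference is a power of $n$.

Let $\deg(v)$ be the number of distinct neighbors of $v$ other than itself. The first two methods put one common weight on all links. The third uses $w_{uv}=1/(1+\max\{\deg(u),\deg(v)\})$.

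**Proposition 2.** *Let the degrees be given by (5), and fix $\delta>0$.*

*(a) If $\delta<\gamma$, then w.h.p. every choice of one common weight has $1-\mathrm{SLEM}\le n^{-\delta}$.*

*(b) If $\delta<\min\{\gamma,\,1/(d(\tau-2))\}$, then w.h.p. the Metropolis–Hastings weights have $1-\mathrm{SLEM}\le n^{-\delta}$.*

*Proof.* Reveal the partners of the half-edges of a node $i$ one at a time. This takes at least $d_i/2$ steps. Since $d_1=o(n)$, each step reaches a new node of degree $d$ with conditional probability bounded below by a positive constant. Chernoff's inequality and a union bound give a constant $c'>0$ such that, w.h.p., $\deg(i)\ge c'd_i$ whenever $d_i\ge\ln^2n$.

We may assume that the SLEM is less than one. The test vector $e_v$ then gives $1-\mathrm{SLEM}\le\lambda_-(L)\le2L_{vv}$ for every node $v$.

(a) A common weight $w$ satisfies $w\deg(1)=L_{11}\le\lambda_+(L)<2$. Thus $L_{nn}\le dw=O(n^{-\gamma})$.

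(b) Take $\delta'$ strictly between $\delta$ and the stated minimum, and let $K=\lceil n^{1-\delta'/\gamma}\rceil$. Then $K=o(n)$, and $d_K$ has order $n^{\delta'}$. Also $F(p_K)$ has order $n^{1-\delta'd(\tau-2)}$, which tends to infinity. By Lemma 3, w.h.p. $[K]$ has a captive $v$ of degree at most $\bar d$. For this node, $L_{vv}=O(n^{-\delta'})$. ∎

Table 1. Exponent of $n$ in $1/(1-\mathrm{SLEM})$ for scale-free networks with $d=3$.

| Weighting method | $\tau=2.2$ | $\tau=2.4$ | $\tau=2.5$ | $\tau=3$ | $\tau=4$ |
|---|---|---|---|---|---|
| Maximum degree or best constant (lower bound) | 5/6 | 5/7 | 2/3 | 1/2 | 1/3 |
| Metropolis–Hastings (lower bound) | 5/6 | 5/7 | 2/3 | 1/3 | 1/6 |
| Optimal (exact) | 1/2 | 1/7 | 0 | 0 | 0 |

## VII. CONCLUSION

In the configuration model with uniformly integrable degrees, all at least three, the fastest consensus is governed by the most heavily loaded $K$-cored star in the network. The optimal consensus time is bounded in probability when the load per core is bounded. When the load diverges, the time is asymptotic to four times the load. For scale-free networks the two regimes meet at $\tau=2+1/(d-1)$. As long as the load $T_k$ diverges, the parallel nodes proposed in [1], placed greedily, are asymptotically the best use of $k$ extra nodes.

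We have not determined the limiting rate in the bounded regime. The individual optimal weights also still come from a semidefinite program. Degrees one and two, which create branches of different lengths, and preferential attachment networks remain to be treated.

## APPENDIX A

### PROOF OF LEMMA 7

Let $L_w$ be the Laplacian with link weights $w$. In the space of pairs of symmetric operators on $\mathbf 1^\perp$, consider the convex cone

$$\{(L_w-sI,\ s\Lambda'I-L_w):\ w\ge0,\ s\in\mathbb R\}.$$

If it contains a pair of positive definite operators, then $s>0$ and $sI\prec L_w\prec s\Lambda'I$, as required.

Otherwise a hyperplane separates it from the open cone of positive definite pairs. So there are positive semidefinite $X$ and $Y$, not both zero, such that

$$\langle X,L_w-sI\rangle+\langle Y,s\Lambda'I-L_w\rangle\le0\quad\text{for all }w\ge0\text{ and all }s.$$

Varying $s$ gives $\operatorname{tr}X=\Lambda'\operatorname{tr}Y>0$. Extend $X$ and $Y$ by zero on $\mathbf 1$, and write them as Gram matrices of vectors $x_v$ and $y_v$. Then $\bar x=0$. Varying $w$ gives $\|x_u-x_v\|\le\|y_u-y_v\|$ on every link.

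Thus (20) holds with $r_v=\|y_v\|$. But $\sum_v\|x_v\|^2=\Lambda'\sum_vr_v^2>\Lambda\sum_vr_v^2$, a contradiction. ∎

## APPENDIX B

### PROOF OF LEMMA 6

We show that, for some constant $c_1>0$, w.h.p. $e(A,V\setminus A)\ge c_1\mathrm{vol}(A)$ whenever $q(A)\le1/2$. Cheeger's inequality for reversible chains [19] states that the spectral gap is at least half the square of the conductance. Applied to each coordinate, it gives (19) with $\lambda=c_1^2/2$.

Let $\eta_1$ be the constant of Lemma 5 for $\varepsilon=1$, and first suppose $q(A)\le\eta_1$. The nodes of $A$ with a neighbor in $A$ form a cohesive set $A'$. Every edge leaving $A'$ leaves $A$, and so does every edge at a node of $A\setminus A'$. Applying (17) to $A'$ with $H=\emptyset$ gives $e(A,V\setminus A)\ge c\,\mathrm{vol}(A)$.

Now let $\mathrm{vol}(A)=m=\theta D$ with $\eta_1\le\theta\le1/2$. Write $\mathsf h(\theta)=-\theta\ln\theta-(1-\theta)\ln(1-\theta)$ and $\zeta=\theta/(1-\theta)$. Since $|A|\le m/3$ and $n\le D/3$, the number of such sets is at most

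$$\zeta^{-m/3}(1+\zeta)^{D/3}=e^{D\mathsf h(\theta)/3}.$$

To estimate the probability of a small cut, we may by symmetry fix the pairing and choose the $m$ half-edges uniformly. There are $\binom Dm\ge e^{D\mathsf h(\theta)}/(D+1)$ choices. A choice that splits at most $c_1D$ pairs is determined by at most $c_1D$ single half-edges and at most $m/2$ complete pairs. For $c_1\le1/2$, there are at most $e^{D\mathsf h(c_1)+D\mathsf h(\theta)/2}$ such choices.

Summing over $A$ and $m$, some such set has at most $c_1D$ outgoing edges with probability at most

$$D(D+1)\exp\big(D\,\mathsf h(c_1)-D\,\mathsf h(\eta_1)/6\big).$$

This tends to zero for a sufficiently small $c_1\le c$. ∎
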